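# A SHORT PROOF THAT CHOLESKY-WEIGHTED CENTRAL PATHS CONVERGE UNDER STRICT COMPLEMENTARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chua defined weighted centers for semidefinite programming through Cholesky factors. For strictly feasible primal-dual problems with strictly complementary solutions, Chua proved that each weighted central path converges to the weighted analytic center of the optimal face. This paper gives a short proof of that theorem for arbitrary positive weights. The proof takes the triangular factors as variables and rests on one inequality, obtained by expanding a square and applying $\log t\le t-1$. The inequality identifies the limit and shows that it is unique. Existence, uniqueness and completeness of the weighted centers of strictly feasible problems are also proved directly.

**Key words.** weighted center, semidefinite programming, central path, strict complementarity, Cholesky factor

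**AMS subject classifications.** 90C22, 90C25, 90C51

## 1. Introduction

This paper simplifies the proof of Chua's convergence theorem [2, Theorem 14] for weighted central paths in semidefinite programming (SDP). The problems under study are

$$
\text{(P)}\qquad \inf\{C\bullet X:\ \mathcal A(X)=b,\ X\succeq0\}
$$

and

$$
\text{(D)}\qquad \sup\{b^Ty:\ S=C-\mathcal A^*(y),\ S\succeq0\},
$$

where $\mathcal A(X)=(A^{(i)}\bullet X)_{i=1}^m$, the matrices $A^{(i)}$ and $C$ are symmetric of order $n$, and $b\in\mathbb R^m$.

The weighted centers of linear programming (LP) have several extensions to SDP. Monteiro and Pang [10] prescribe $XS+SX$, and Sturm and Zhang [12] prescribe the eigenvalues of $XS$; see [9] for recent work on the first family. Chua [2] fixes a positive diagonal matrix $W=\operatorname{Diag}(w_1,\dots,w_n)$ and, for $\mu>0$, asks for a strictly feasible pair $(X,S)$ with

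$$
L_X^TSL_X=\mu W, \tag{1.1}
$$

where $L_X$ is the Cholesky factor of $X$. The theorem in question identifies the limit of $X$ as $\mu\downarrow0$, provided that strictly complementary solutions exist. For $W=I$ it reduces to the known result on the usual central path [6, 8], which can fail without strict complementarity [7]. Chua [3] later proved that the weighted paths are also analytic under strict complementarity.

The proof in [2] has four stages. It places each limit point in the relative interior of the optimal face, moves that point to a pair of 0-1 diagonal matrices by a triangular scaling, derives $o(1)$ and $o(\sqrt\mu)$ estimates for the entries of the scaled factors, and passes to the limit in the optimality conditions. Uniqueness of the centers comes from strict convexity, through a Hessian formula quoted from another paper.

We replace the four stages by Lemma 5, and we use no convexity property of the barrier. Two ingredients are borrowed. Combining primal-dual orthogonality with the arithmetic-geometric mean inequality is the classical way to find the limit of the unweighted path, in LP [11] and in SDP [5]. Writing the orthogonality relation in terms of Cholesky factors comes from [2, Lemmas 12 and 13]. What we add is to minimize over *all* triangular factorizations of optimal pairs, and to retain a quadratic remainder in the inequality. The first choice makes the objective continuous, although $X\mapsto L_X$ is not continuous on the semidefinite cone. The second shows that the minimizer is unique.

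Section 2 collects the linear algebra. Section 3 constructs the path and proves the main theorem. Section 4, which the main theorem does not need, recovers the completeness results of [2]. No result of [2] is assumed.

**Notation and conventions.** We write $A\bullet B=\operatorname{tr}A^TB$ and $\|A\|^2=A\bullet A$. The cones of positive semidefinite and positive definite matrices of order $n$ are $\mathbb S^n_+$ and $\mathbb S^n_{++}$. A pair $(X,S)$ is *feasible* if it satisfies the constraints of (P) and (D) for some $y$, and *strictly feasible* if also $X,S\succ0$.

The weights $w_i>0$ are arbitrary, and $V=W^{1/2}$. For $J\subset\{1,\dots,n\}$, the diagonal matrix $I_J$ has ones in the positions in $J$ and zeros elsewhere. For a square matrix $M$, put

$$
\phi_J(M)=-\sum_{i\in J}w_i\log M_{ii}^2 .
$$

With $\log0=-\infty$, this is a continuous function into $(-\infty,+\infty]$.

## 2. Cholesky factors and optimal faces

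The following factors were used in [2, Propositions 1 and 2]. Ordinary elimination produces them.

**Proposition 1.** *Each $X\succeq0$ can be written in exactly one way as $L_XL_X^T$, where $L_X$ is lower triangular and each nonzero column of $L_X$ has a positive diagonal entry. The number of these columns is $\operatorname{rank}X$. The same holds with an upper triangular factor, denoted by $U_X$.*

*Proof.* The first column $\ell$ must satisfy $\ell_1\ell=Xe_1$. This forces $\ell=Xe_1/\sqrt{X_{11}}$ if $X_{11}>0$. If $X_{11}=0$, then $Xe_1=0$, and $\ell=0$ is forced. In both cases $X-\ell\ell^T$ has zero first row and column, and it is positive semidefinite because $(v^TXe_1)^2\le X_{11}\,v^TXv$ for all $v$. Induction on $n$ gives existence and uniqueness.

The nonzero columns begin in different rows, so they are linearly independent. Reversing the order of the indices gives $U_X$. □

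The recursion also shows that $X\mapsto L_X$ is smooth on $\mathbb S^n_{++}$.

If $X=LL^T$ and $S=UU^T$, with $L$ lower and $U$ upper triangular, then

$$
X\bullet S=\|U^TL\|^2\qquad\text{and}\qquad (U^TL)_{ii}=U_{ii}L_{ii}. \tag{2.1}
$$

If $(X,S)$ and $(X',S')$ are feasible, then $X-X'\in\ker\mathcal A$ is orthogonal to $S-S'\in\operatorname{range}\mathcal A^*$. That is,

$$
X\bullet S'+X'\bullet S=X\bullet S+X'\bullet S'. \tag{2.2}
$$

As in [2], the next hypothesis is in force from here on.

**Assumption 2.** *There is a strictly feasible pair $(\hat X,\hat S)$.*

Let $O_p$ and $O_d$ be the sets of optimal matrices $X$ and $S$, and let $F_p$ and $F_d$ be the smallest faces of $\mathbb S^n_+$ containing them. We use two standard facts.

- Under Assumption 2, $O_p$ and $O_d$ are nonempty, and a feasible pair lies in $O_p\times O_d$ if and only if $X\bullet S=0$ (strong duality; see [5]).
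- The relative interior of a face of $\mathbb S^n_+$ consists of the matrices of largest rank in that face [1].

An optimal pair is *strictly complementary* if its two ranks add up to $n$. Set

$$
B=\{i:(L_X)_{ii}\ne0\text{ for some }X\in F_p\},\qquad
N=\{i:(U_S)_{ii}\ne0\text{ for some }S\in F_d\}.
$$

**Lemma 3.** *Suppose that $(X^\circ,S^\circ)$ is strictly complementary. Then*

1. *$B$ and $N$ partition $\{1,\dots,n\}$, and $\phi_B(L_{X^\circ})$ and $\phi_N(U_{S^\circ})$ are finite;*
2. *$O_p=\{X\succeq0:\mathcal A(X)=b,\ X\in\operatorname{span}F_p\}$, and a matrix $X\in F_p$ lies in $\operatorname{relint}F_p$ if and only if $\phi_B(L_X)$ is finite.*

*Proof.* The matrices in $\mathbb S^n_+$ orthogonal to a given positive semidefinite matrix form a face. Hence $O_p\perp O_d$ implies $F_p\perp O_d$, and then $F_p\perp F_d$. By (2.1), $B\cap N=\emptyset$. Proposition 1 gives

$$
n=\operatorname{rank}X^\circ+\operatorname{rank}S^\circ\le|B|+|N|\le n .
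$$

So $B$ and $N$ form a partition, and they are exactly the supports of the diagonals of $L_{X^\circ}$ and $U_{S^\circ}$. This proves part 1.

A primal feasible $X\in\operatorname{span}F_p$ is orthogonal to $S^\circ$, hence optimal. The reverse inclusion is clear. Finally, the largest rank in $F_p$ is $|B|$, and $X\in F_p$ attains it exactly when $(L_X)_{ii}>0$ for all $i\in B$. □

## 3. Weighted centers and their limit

Let $\mathcal F$ be the set of pairs $(L,U)$ such that $L$ is lower triangular, $U$ is upper triangular, both have nonnegative diagonals, and $(LL^T,UU^T)$ is feasible. The column condition of Proposition 1 is *not* imposed, so $\mathcal F$ is closed. By (2.1), the members of $\mathcal F$ that represent optimal pairs form the set

$$
\mathcal O=\{(L,U)\in\mathcal F:U^TL=0\}.
$$

Suppose that $(X_\mu,S_\mu)$ is a strictly feasible solution of (1.1), and write $L_\mu=L_{X_\mu}$ and $U_\mu=U_{S_\mu}$. The matrix $\sqrt\mu\,L_\mu^{-T}V$ is an upper triangular factor of $S_\mu$ with positive diagonal, so it equals $U_\mu$. Thus

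$$
U_\mu^TL_\mu=L_\mu^TU_\mu=\sqrt\mu\,V. \tag{3.1}
$$

Given any $(L,U)\in\mathcal F$, put

$$
P=L_\mu^{-1}L,\qquad R=U_\mu^{-1}U .
$$

By triangularity, $P_{ii}=L_{ii}/(L_\mu)_{ii}$ and $R_{ii}=U_{ii}/(U_\mu)_{ii}$. By (3.1), $U_\mu^TL=\sqrt\mu\,VP$ and $L_\mu^TU=\sqrt\mu\,VR$. Substituting these in (2.1) and (2.2), and dividing by $\mu$, gives

$$
\|VP\|^2+\|VR\|^2=\operatorname{tr}W+\mu^{-1}\|U^TL\|^2. \tag{3.2}
$$

### 3.1. Existence and uniqueness

We first check that the path is well defined, which is [2, Theorem 8].

**Theorem 4.** *Under Assumption 2, equation (1.1) has exactly one strictly feasible solution $(X_\mu,S_\mu)$ for each $\mu>0$.*

*Proof. Existence.* We use the usual barrier argument. Minimize

$$
g(X)=\hat S\bullet X-\mu\sum_iw_i\log(L_X)_{ii}^2
$$

over $X\succ0$ with $\mathcal A(X)=b$. Write $L=L_X$. Since $\hat S\bullet X\ge\lambda_{\min}(\hat S)\|L\|^2$, on each sublevel set $L$ is bounded and its diagonal entries are bounded away from zero. So a minimizer $X$ exists.

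Differentiating $X=LL^T$ gives

$$
L^{-1}\dot XL^{-T}=L^{-1}\dot L+(L^{-1}\dot L)^T,
$$

whose $i$th diagonal entry is $2\dot L_{ii}/L_{ii}$. Hence $\nabla g(X)=\hat S-\mu L^{-T}WL^{-1}$. At the minimizer this gradient lies in the range of $\mathcal A^*$. Therefore $S=\mu L^{-T}WL^{-1}\succ0$ is dual feasible, and $(X,S)$ solves (1.1).

*Uniqueness.* Let $(L,U)$ be the factors of a second solution. By (3.1), applied to both solutions, $P_{ii}R_{ii}=1$ and the right-hand side of (3.2) is $2\operatorname{tr}W$. The diagonal entries alone contribute $\sum_iw_i(P_{ii}^2+P_{ii}^{-2})\ge2\operatorname{tr}W$ to the left-hand side. Equality forces $P=R=I$. □

### 3.2. Convergence under strict complementarity

Define

$$
\Phi(L,U)=\phi_B(L)+\phi_N(U).
$$

**Lemma 5.** *If a strictly complementary pair exists, then for all $(L,U)\in\mathcal O$ and all $\mu>0$,*

$$
\|V(L_\mu^{-1}L-I_B)\|^2+\|V(U_\mu^{-1}U-I_N)\|^2\ \le\ \Phi(L,U)-\Phi(L_\mu,U_\mu). \tag{3.3}
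$$

*Proof.* We have $\|VP\|^2+\|VR\|^2=\operatorname{tr}W$ by (3.2), and $\|VI_B\|^2+\|VI_N\|^2=\operatorname{tr}W$ because $B$ and $N$ form a partition. Expanding the squares, the left-hand side of (3.3) equals

$$
2\sum_{i\in B}w_i(1-P_{ii})+2\sum_{i\in N}w_i(1-R_{ii}).
$$

Since $2(1-t)\le-\log t^2$ for $t\ge0$, this is at most $\phi_B(P)+\phi_N(R)=\Phi(L,U)-\Phi(L_\mu,U_\mu)$. □

The main theorem follows. Its first assertion is [2, Theorem 14].

**Theorem 6.** *Suppose that Assumption 2 holds and that a strictly complementary pair exists. Then, for any positive weights, $X_\mu$ converges as $\mu\downarrow0$ to the unique solution $\bar X$ of*

$$
\min\Big\{-\sum_{i\in B}w_i\log(L_X)_{ii}^2:\ \mathcal A(X)=b,\ X\in\operatorname{span}F_p\Big\}, \tag{3.4}
$$

*where the objective has domain $\operatorname{relint}F_p$. Moreover, $S_\mu$ converges to the unique minimizer $\bar S$ of $\phi_N(U_S)$ over $O_d$, and $(L_\mu,U_\mu)\to(L_{\bar X},U_{\bar S})$.*

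*Proof.* By (2.2),

$$
\hat S\bullet X_\mu+\hat X\bullet S_\mu=\mu\operatorname{tr}W+\hat X\bullet\hat S .
$$

As $\hat X,\hat S\succ0$, the pairs $(L_\mu,U_\mu)$ are bounded for $\mu\le1$. Let $(\bar L,\bar U)$ be their limit along some sequence $\mu_k\downarrow0$. It lies in $\mathcal O$ by (3.1).

The left-hand side of (3.3) is nonnegative and $\Phi$ is continuous, so $\Phi(\bar L,\bar U)\le\Phi(L,U)$ for all $(L,U)\in\mathcal O$. Thus every limit point minimizes $\Phi$ over $\mathcal O$. The minimum is finite by Lemma 3.

Now let $(L,U)$ be any minimizer. The right-hand side of (3.3) tends to zero along $\mu_k$, so $L_{\mu_k}^{-1}L\to I_B$ and $U_{\mu_k}^{-1}U\to I_N$. Multiplying on the left by $L_{\mu_k}$ and $U_{\mu_k}$, respectively, we get

$$
L=\bar LI_B,\qquad U=\bar UI_N. \tag{3.5}
$$

Hence there is only one minimizer. All limit points therefore coincide, and $(L_\mu,U_\mu)\to(\bar L,\bar U)$.

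It remains to express this in terms of $\bar X=\bar L\bar L^T$ and $\bar S=\bar U\bar U^T$. By (3.5) with $L=\bar L$, the columns of $\bar L$ outside $B$ vanish. The other columns have positive diagonal entries, since $\phi_B(\bar L)$ is finite. So $\bar L=L_{\bar X}$. If $X\in O_p$ and $X\ne\bar X$, then $(L_X,\bar U)$ is a point of $\mathcal O$ other than the minimizer, whence $\phi_B(L_X)>\phi_B(L_{\bar X})$. By part 2 of Lemma 3, $\bar X$ is the unique solution of (3.4). The argument for $\bar S$ is symmetric. □

## 4. Completeness and the target map

For an orthogonal matrix $Q$, call a strictly feasible pair $(X,S)$ a *$(W,Q)$-center* if $(Q^TXQ,Q^TSQ)$ satisfies (1.1) with $\mu=1$. Theorem 4, applied to the rotated data, shows that there is exactly one such pair.

We use an observation from the proof of [2, Theorem 9]. With $L=L_{Q^TXQ}$,

$$
Q^TXSQ=L\,(L^TQ^TSQL)\,L^{-1}.
$$

Conjugation by $L$ or $L^{-1}$ sends a lower triangular matrix to one with the same diagonal, and a symmetric triangular matrix is diagonal. Hence, for strictly feasible $(X,S)$,

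$$
(X,S)\text{ is the }(W,Q)\text{-center}\iff Q^TXSQ\text{ is lower triangular with diagonal }W. \tag{4.1}
$$

The matrix $XS$ is similar to $L_X^TSL_X$, so it is diagonalizable with positive eigenvalues. For any matrix $M$ with this property, let $E_{\le t}(M)$ and $E_{<t}(M)$ be the sums of its eigenspaces for eigenvalues at most $t$ and less than $t$. Exactly one symmetric matrix $\tau(M)$ satisfies $E_{\le t}(\tau(M))=E_{\le t}(M)$ for all $t$: its $t$-eigenspace is the orthogonal complement of $E_{<t}(M)$ in $E_{\le t}(M)$. It has the same eigenvalues as $M$. This description by nested subspaces is akin to the one by chains of faces in [4].

The next statement contains [2, Theorems 9–11].

**Theorem 7.** *Under Assumption 2, the map $(X,S)\mapsto\tau(XS)$ is a bijection from the strictly feasible pairs onto $\mathbb S^n_{++}$. If $w_1\ge\dots\ge w_n>0$ and $Q$ is orthogonal, the preimage of $QWQ^T$ is the $(W,Q)$-center. In particular, every strictly feasible pair is a weighted center, and it lies on exactly one path $\{(\mu W,Q)\text{-center}:\mu>0\}$ with nonincreasing weights.*

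*Proof.* Let the weights be nonincreasing and put $M=Q^TXSQ$, so that $\tau(M)=Q^T\tau(XS)Q$. We claim that $\tau(M)=W$ if and only if $M$ is lower triangular with diagonal $W$.

Suppose that $M$ has this form. The space $E_{\le t}(W)$ is spanned by trailing coordinate vectors, so it is invariant under $M$. The restriction of $M$ to it carries exactly the eigenvalues that are at most $t$, with their multiplicities. So this space equals $E_{\le t}(M)$, and $\tau(M)=W$.

Conversely, if $\tau(M)=W$, then $e_i\in E_{\le w_i}(M)$ for each $i$, and so

$$
(M-w_iI)e_i\in E_{<w_i}(M)=E_{<w_i}(W)\subset\operatorname{span}\{e_j:j>i\}.
$$

This proves the claim.

By (4.1), the preimage of $QWQ^T$ consists of the unique $(W,Q)$-center. Every positive definite matrix has the form $QWQ^T$ with nonincreasing weights, so the map is a bijection. The paths are the preimages of the open rays of $\mathbb S^n_{++}$, and these rays partition the cone. □

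## 5. Conclusion

Three remarks describe the scope of the argument.

1. Strict complementarity enters Lemma 5 only through $B\cup N=\{1,\dots,n\}$. Without it, $B$ and $N$ are still disjoint, and the same computation gives (3.3) with $\sum_{i\notin B\cup N}w_i$ added to the right-hand side. That inequality no longer identifies the limit, which is consistent with the counterexample in [7].
2. The application to homogeneous cone programming in [2, Corollary 19] uses the convergence theorem only through its statement, so Theorem 6 can be substituted there.
3. The proof gives neither a rate of convergence nor the analyticity established in [3]. It would be interesting to know whether (3.3) also shortens the proofs of such results.

## References

[1] G. P. Barker and D. Carlson, *Cones of diagonally dominant matrices*, Pacific J. Math., 57 (1975), pp. 15–32.

[2] C. B. Chua, *A new notion of weighted centers for semidefinite programming*, SIAM J. Optim., 16 (2006), pp. 1092–1109.

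[3] C. B. Chua, *Analyticity of weighted central paths and error bounds for semidefinite programming*, Math. Program., 115 (2008), pp. 239–271.

[4] C. B. Chua, *Target-Following Framework for Symmetric Cone Programming*, research report, Nanyang Technological University, Singapore, 2011.

[5] E. de Klerk, *Aspects of Semidefinite Programming: Interior Point Algorithms and Selected Applications*, Kluwer, Dordrecht, 2002.

[6] D. Goldfarb and K. Scheinberg, *Interior point trajectories in semidefinite programming*, SIAM J. Optim., 8 (1998), pp. 871–886.

[7] M. Halická, E. de Klerk, and C. Roos, *On the convergence of the central path in semidefinite optimization*, SIAM J. Optim., 12 (2002), pp. 1090–1099.

[8] Z.-Q. Luo, J. F. Sturm, and S. Zhang, *Superlinear convergence of a symmetric primal-dual path following algorithm for semidefinite programming*, SIAM J. Optim., 8 (1998), pp. 59–81.

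[9] A. Mohammad-Nezhad, P. Sampourmahani, and T. Terlaky, *Ramification of Weighted Central Paths and Super-linear Interior-Point Methods for Semi-definite Optimization*, preprint, arXiv:2611.07080, 2026.

[10] R. D. C. Monteiro and J.-S. Pang, *On two interior-point mappings for nonlinear semidefinite complementarity problems*, Math. Oper. Res., 23 (1998), pp. 39–60.

[11] C. Roos, T. Terlaky, and J.-P. Vial, *Interior Point Methods for Linear Optimization*, 2nd ed., Springer, New York, 2005.

[12] J. F. Sturm and S. Zhang, *On weighted centers for semidefinite programming*, Eur. J. Oper. Res., 126 (2000), pp. 391–407.
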